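\documentclass[onecolumn,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Hierarchical Groups and the Exact Finite Reduction of Wilson-Cowan Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the long-time dynamics of a Wilson-Cowan field is exactly that of a finite network. On a compact metrizable Abelian group, this holds for all dissipative models with continuous kernels and locally constant stationary inputs if and only if the group is totally disconnected. On such a group, for instance the $p$-adic integers, the global attractor is that of a single finite connection matrix. On each of the other groups, there is a model with logistic firing rates and positive kernels whose attractor has infinite Assouad dimension, and thus has no bi-Lipschitz embedding into any Euclidean space. The failure also occurs with the classical kernels. Take logistic firing rates, constant inputs, and Gaussian or exponential kernels of a common width on the sphere $\Sp^d$. For a non-empty open set of parameters, and for all but countably many sufficiently small widths, the attractor has infinite Assouad dimension if $d\geq2$, and there is no inertial manifold in $L^2$ if $d\geq 1$.
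\end{abstract}

\section{Introduction}

This work asks when a continuous neural field, once its transients have died out, is the same thing as a finite network given by a connection matrix.

The Wilson-Cowan model \cite{WC} governs the activities $E(x,t)$ and $I(x,t)$ of an excitatory and an inhibitory population. With the time constant as the unit of time, it reads
\begin{equation}\label{WC}
\begin{aligned}
\partial_tE&=-E+(1-r_EE)\,S_E(w_{EE}\ast E-w_{EI}\ast I+h_E),\\
\partial_tI&=-I+(1-r_II)\,S_I(w_{IE}\ast E-w_{II}\ast I+h_I).
\end{aligned}
\end{equation}
Here the $w_{AB}$ are the connection kernels, the $S_A$ are the firing rates, the $r_A$ are the refractory constants, and the $h_A$ are the inputs.

Z\'u\~niga-Galindo and Zambrano-Luna \cite{ZZ} posed (\ref{WC}) on locally compact Abelian groups. They argued that the small-world property calls for a compact group, and they chose the ring $\Z_p$ of $p$-adic integers, whose points are the ends of a rooted tree. One reason was that the $p$-adic model can be discretized rigorously, and so compared with measured connection matrices; see also \cite{ZZD}. They proved that the discretizations converge on bounded time intervals. However, the circle is also compact, and convergence on bounded intervals is not special to $\Z_p$. This leaves open whether the hierarchy changes the relation between a field and its finite networks. We show that it does.

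On a totally disconnected compact Abelian group, with locally constant inputs, every solution is attracted exponentially to the state space of one explicit finite network. The field and the network then have the same global attractor; see Theorem \ref{ThmFinite}.

Our main results go in the opposite direction. We first consider the sphere $\Sp^d$. The case $d=1$ is the ring model, $d=2$ is a standard idealization of a cortical hemisphere \cite{Visser}, and $d=3$ is the group $SU(2)$. We use logistic firing rates, constant inputs, and Gaussian or exponential kernels of a common width. For a non-empty open set of parameters, and all but countably many small widths, we prove that there is no inertial manifold in $L^2$. For $d\geq2$ we prove much more: the attractor has infinite Assouad dimension, so no map into any $\R^n$, linear or not, is bi-Lipschitz on it; see Theorem \ref{ThmSphere}. On the circle, we obtain this stronger conclusion for models without refractoriness and a Baire-generic smooth positive definite kernel in an appropriate class; see Theorem \ref{ThmCircle}.

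These results combine into a classification; see Theorem \ref{ThmGroups}. Consider all the dissipative models with continuous kernels and locally constant stationary inputs on a given compact metrizable Abelian group. If the group is totally disconnected, each of them reduces to a finite network. Otherwise, some of them have no finite-dimensional bi-Lipschitz description at all.

The mechanism behind the negative results is simple. Near a uniform state dominated by inhibition, the feedback accelerates the decay of every spatial harmonic, but it acts less and less on the finer ones. The finest harmonics therefore survive longest. The difficulty is to show that the orbits \emph{in the attractor} excite infinitely many harmonics, although the nonlinearity and the kernel are prescribed. We do this by continuing the amplitude of each harmonic analytically in the width of the kernel, down to width zero, where it is a binomial coefficient.

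Kernels of finite rank reduce a neural field to ordinary differential equations \cite{VF}, and global attractors on the circle are studied in \cite{daSilva}. Rakotomalala and Zimmer \cite{RZ} bound the dimension of inertial manifolds for neural fields with added diffusion, and propose them as models of the neural manifolds seen in experiments. Equation (\ref{WC}) has no diffusion. For parabolic equations, obstructions to inertial manifolds were found in \cite{MSS,Romanov,EKZ,KZ}. The closest result is that of Eden, Kalantarov and Zelik \cite{EKZ}, who constructed a nonlinearity for an abstract parabolic equation whose attractor lies in no finite-dimensional log-Lipschitz manifold. We take from them and from \cite{Robinson} the use of almost equidistant points as an obstruction. Their examples rest on super-exponential decay, which is impossible in (\ref{WC}). Our asymptotic amplitudes are a form of the classical linearization of a contraction; see \cite{Hartman}.

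\section{The Wilson-Cowan equations and their attractors}\label{Sec2}

\subsection{The global attractor}

Let $\G$ be a compact metrizable Abelian group with its Haar probability measure. Put $u=(E,I)$, $h=(h_E,h_I)$, $S(V)=(S_E(V_E),S_I(V_I))$, and
\[
W=\begin{bmatrix}w_{EE}&-w_{EI}\\ w_{IE}&-w_{II}\end{bmatrix},\qquad
\Gamma(V)=\operatorname{diag}\bigl(1+r_AS_A(V_A)\bigr)_{A=E,I}.
\]
Then (\ref{WC}) takes the form
\begin{equation}\label{Model}
\partial_tu=-\Gamma(V)u+S(V),\qquad V=W\ast u+h.
\end{equation}
Throughout, $W$ and $h$ are continuous and independent of time, $S_E$ and $S_I$ are bounded with Lipschitz constant $L$, and $r_E,r_I\geq0$. We also assume the dissipativity condition
\[
m:=\min_A\ \inf_{y\in\R}\,\bigl(1+r_AS_A(y)\bigr)>0.
\]
It holds if $r_E=r_I=0$. It also holds if $r_A\leq1$ and the firing rates are logistic:
\begin{equation}\label{Logistic}
S_A(y)=\frac1{1+e^{-v_A(y-\theta_A)}}-\frac1{1+e^{v_A\theta_A}},\qquad v_A>0,\ \theta_A\in\R.
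\end{equation}
We use the Euclidean norm on $\R^2$, and set $r=\max_Ar_A$ and $R=\sup|S|/m$.

The phase space is $\mathcal{X}=L^q(\G,\R^2)$, with $q=2$ or $q=\infty$. Convolution with $W$ maps $\mathcal X$ boundedly into $L^\infty$, so the right-hand side of (\ref{Model}) is locally Lipschitz. Variation of constants gives
\begin{equation}\label{Duhamel}
u(t)=e^{-\int_{t_0}^t\Gamma(V)}u(t_0)+\int_{t_0}^te^{-\int_{t'}^t\Gamma(V)}S(V(t'))\,dt'.
\end{equation}
Hence the solutions are global, and
\begin{equation}\label{Bound}
\|u(t)\|_q\leq e^{-mt}\|u(0)\|_q+R,\qquad t\geq0.
\end{equation}
For bounded initial data, the first term in (\ref{Duhamel}) decays uniformly, and the second stays in a bounded equicontinuous set. Therefore there is a compact global attractor $\A$, and it is the set of values of the bounded solutions defined for all $t\in\R$; see \cite{Hale}. Letting $t_0\to-\infty$, we see that $\A$ consists of continuous functions and does not depend on $q$.

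All of this remains true on the unit sphere $\Sp^d\subset\R^{d+1}$ with its normalized measure, where $(W\ast u)(x)=\int W(x\cdot y)u(y)\,dy$.

\subsection{Finite-dimensional descriptions}

Following \cite{FST}, an \emph{inertial manifold} is a positively invariant set that attracts bounded sets exponentially and has the form $\{y+\Phi(y):y\in Q\mathcal X\}$. Here $Q$ is a bounded projection of finite rank, and $\Phi:Q\mathcal X\to\ker Q$ is Lipschitz. Such a set is closed, so it contains $\A$. In particular, $Q$ is bi-Lipschitz on $\A$.

An \emph{$(N,C)$-cluster} in a metric space is a set of $N$ points whose largest mutual distance is less than $C$ times the smallest one. A metric space has \emph{infinite Assouad dimension} (equivalently, it is not doubling) precisely when, for some fixed $C$, it contains $(N,C)$-clusters for every $N$. Such a space has no bi-Lipschitz embedding into any $\R^n$. Indeed, bi-Lipschitz maps change $C$ by a bounded factor, and comparison of volumes gives $N\leq(2C+1)^n$ in $\R^n$.

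\section{$p$-Adic models and finite connection matrices}

Let $H$ be an open subgroup of $\G$, so that $\G/H$ is finite. Write $T_yu=u(\cdot+y)$. We denote by $\mathcal X_H$ the space of $H$-invariant functions in $\mathcal X$, and by $Q_H$ the average of $T_y$ over $y\in H$. If $h\in\mathcal X_H$, then $\mathcal X_H$ is invariant under (\ref{Model}). The restricted equation is the finite network
\begin{equation}\label{Network}
\dot u_i=-\Gamma(V_i)u_i+S(V_i),\qquad V_i=\sum_{j\in\G/H}W_{ij}u_j+h_i,\qquad i\in\G/H,
\end{equation}
whose connection matrix has the $2\times2$ blocks $W_{ij}=\int_{i-j+H}W$. For $\G=\Z_p$ and $H=p^l\Z_p$, this is a discretization on a finite rooted tree as in \cite{ZZ}, with the kernels averaged over balls.

Let $q'$ be the exponent conjugate to $q$, and put $\omega_H=\|W-Q_HW\|_{q'}$.

\begin{theorem}\label{ThmFinite}
(i) Suppose that $h\in\mathcal X_H$ and $L(1+rR)\,\omega_H\leq m/2$. Then every solution satisfies
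\[
\|u(t)-Q_Hu(t)\|_q\leq2\|u(0)\|_q\,e^{r\|u(0)\|_q/2}\,e^{-mt/2},\qquad t\geq0.
\]
Thus $\mathcal X_H$ is an inertial manifold, and $\A$ is the global attractor of (\ref{Network}).

\noindent(ii) If $\G$ is totally disconnected and $h$ is locally constant, then the hypotheses of (i) hold for all sufficiently small open subgroups $H$.
\end{theorem}

\begin{proof}
(i) Take $y\in H$. Then $T_yu$ is also a solution, and $\delta=T_yu-u$ satisfies
\[
\partial_t\delta=-\Gamma(T_yV)\delta+\operatorname{diag}(1-r_Au_A)\bigl(S(T_yV)-S(V)\bigr).
\]
Since $Q_HW$ is $H$-invariant, $(Q_HW)\ast\delta=0$. Therefore
\[
T_yV-V=(W-Q_HW)\ast\delta,\qquad\|T_yV-V\|_\infty\leq\omega_H\|\delta\|_q.
\]
By (\ref{Bound}),
\[
e^{mt}\|\delta(t)\|_q\leq\|\delta(0)\|_q+L\omega_H\int_0^t\bigl(1+rR+re^{-mt'}\|u(0)\|_q\bigr)e^{mt'}\|\delta(t')\|_q\,dt'.
\]
Gronwall's inequality gives $\|\delta(t)\|_q\leq\|\delta(0)\|_q\,e^{r\|u(0)\|_q/2}e^{-mt/2}$. Averaging over $y\in H$ proves the estimate. Applying it from an initial time that tends to $-\infty$ shows that every bounded solution on $\R$ lies in $\mathcal X_H$.

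(ii) The open subgroups form a base of neighborhoods of $0$. By compactness, $h$ is invariant under one of them. By uniform continuity of $W$, $\omega_H\to0$ as $H$ shrinks.
\end{proof}

\begin{remark}
(i) If $W$ is a radial kernel on $\Z_p$, then $W-Q_HW$ is supported in $H=p^l\Z_p$. For $q=\infty$, the condition on $\omega_H$ therefore holds once $p^l\geq4L(1+rR)\|W\|_\infty/m$. The deeper levels of the tree do not change the attractor.

\noindent(ii) The proof of the estimate also allows $H$-invariant inputs that depend on time. It thus covers models in which a term $\int K(x,y)E(y)\,dy$ is added to $V_E$, where $K$ is a locally constant kernel built from a measured connection matrix.
\end{remark}

\section{Wilson-Cowan models on spheres}

\subsection{Zonal functions}

Fix $d\geq1$ and a pole $\xi\in\Sp^d$, and put $s=x\cdot\xi$. Let $P_k$ be the Gegenbauer polynomial of degree $k$ attached to $\Sp^d$, normalized by $P_k(1)=1$. Thus $P_1(s)=s$, and $P_k(\cos x)=\cos kx$ when $d=1$. We use the following classical facts; see \cite{DaiXu,Schoenberg}.

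\begin{itemize}
\item[(i)] $|P_k|\leq1$ on $[-1,1]$, and $P_jP_k$ is a convex combination of $P_0,\dots,P_{j+k}$. In particular, $s^k$ is a convex combination of $P_0,\dots,P_k$. We denote the coefficient of $P_k$ in it by $a_k>0$.
\item[(ii)] A continuous kernel $W$ acts on the spherical harmonics of degree $k$ by the matrix $M_k=\int W(s)P_k(s)\,dx$, and $M_k\to0$ as $k\to\infty$.
\item[(iii)] $\int P_k(x\cdot\xi)P_k(x\cdot\xi')\,dx=P_k(\xi\cdot\xi')\,\|P_k\|_2^2$.
\item[(iv)] If $d\geq2$ and $|s|<1$, then $P_k(s)\to0$ as $k\to\infty$.
\end{itemize}

Let $\W$ be the Banach space of the series $f=\sum_kf_kP_k(s)$, with $f_k\in\mathbb C^2$ and $\|f\|=\sum_k|f_k|<\infty$. By (i), its norm dominates the uniform norm, and its scalar version is a Banach algebra. A bounded sequence $\M=(M_k)_{k\geq0}$ of complex $2\times2$ matrices acts on $\W$ by $\M f=\sum_kM_kf_kP_k$. We give these sequences the supremum norm.

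\subsection{States dominated by inhibition}

From now on, the firing rates are given by (\ref{Logistic}), $h$ is constant, and
\[
M_0=b=\begin{bmatrix}b_{EE}&-b_{EI}\\ b_{IE}&-b_{II}\end{bmatrix},\qquad b_{AB}>0.
\]
By the \emph{parameters} we mean the twelve numbers $r_A,v_A,\theta_A,h_A,b_{AB}$. The spatially constant solutions obey the planar system (\ref{Model}) with $V=bu+h$. Our first hypothesis concerns this system.

\medskip
\noindent(\textbf{H1}) The planar system has a saddle $u^-$, a focus $u^+$, and an orbit $\gamma$ with $\gamma(t)\to u^\pm$ as $t\to\pm\infty$.
\medskip

Set $V^\pm=bu^\pm+h$, and
\[
J^\pm(M)=-\Gamma(V^\pm)+D^\pm M,\qquad D^\pm=\operatorname{diag}\bigl((1-r_Au_A^\pm)S_A'(V_A^\pm)\bigr).
\]
The linearization at $u^\pm$ acts on the harmonics of degree $k$ by $J^\pm(M_k)$. Let $\lambda_0$ be the positive eigenvalue of $J^-(b)$. Let $\rho$ be the smaller diagonal entry of $\Gamma(V^+)$; this is the slowest decay rate at $u^+$ when the feedback is switched off.

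\medskip
\noindent(\textbf{H2}) $\CC$ is a compact set of real matrices that contains $0$ and $b$. For $M\in\CC$, the eigenvalues of $J^-(M)$ have real parts less than $2\lambda_0$, and those of $J^+(M)$ have real parts greater than $-2\rho$. For $M\in\CC\smallsetminus\{0\}$, the eigenvalues of $J^+(M)$ have real parts less than $-\rho$.
\medskip

The last condition says that inhibition dominates at $u^+$. The other two rule out resonances.

\begin{lemma}\label{LemExample}
There is a non-empty open set of parameters for which (H1) and (H2) hold with
\begin{equation}\label{Cone}
\CC=\{\mu\tilde b:0\leq\mu\leq1,\ |\tilde b-b|\leq\eta\},
\end{equation}
for some $\eta>0$. They also hold for some parameters with $r_E=r_I=0$.
\end{lemma}

\begin{proof}
Take $r_A=\theta_A=h_A=0$ and $v_A=2$, so that $S_A=\frac12\tanh$. Take
\[
b=2b_0,\qquad b_0=\begin{bmatrix}5&-1\\1&-1/40\end{bmatrix}.
\]
After multiplying $u$ by $2$, the planar system is
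\[
\dot E=-E+\tanh(5E-I),\qquad\dot I=-I+\tanh(E-I/40).
\]
The matrix $b_0$ has one eigenvalue in $(0,1)$ and one in $(4,5)$. So $u^-=0$ is a saddle, with $3<\lambda_0<4$ and unstable eigenvector $(1,4-\lambda_0)$. This vector points into the triangle $0\leq I\leq E\leq1$. The triangle is positively invariant, as the signs of $\dot I$, $\dot E-\dot I$ and $\dot E$ on its three sides show. In it, $\dot E\geq-E+\tanh4E>0$ for $0<E\leq0.99$. Hence a branch $\gamma$ of the unstable manifold enters, and stays in, the convex part of the triangle where $E\geq0.99$.

There $5E-I\in[3.96,5]$ and $E-I/40\in[0.965,1]$. The derivatives $d_E,d_I$ of $\tanh$ at these arguments satisfy
\[
1.8\cdot10^{-4}<d_E<1.5\cdot10^{-3},\qquad0.41<d_I<0.45.
\]
The absolute row sums of $B=\operatorname{diag}(d_E,d_I)\,b_0$ are less than $1/2$. So the flow on this region is a contraction in the maximum norm, and $\gamma$ converges to an equilibrium $u^+$. At this point $B=D^+b$, and
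\[
-0.012<\operatorname{tr}B=5d_E-\frac{d_I}{40}<0,\qquad4\det B=\frac72\,d_Ed_I>2.5\cdot10^{-4}.
\]
Thus $B$ has non-real eigenvalues with real part in $(-0.006,0)$. Since $\rho=1$, $J^+(\mu b)=-1+\mu B$ and $J^-(\mu b)=-1+\mu b_0$, both hypotheses hold with $\eta=0$.

Hypothesis (H1) and the first two conditions in (H2) persist for nearby parameters and small $\eta$. For the third, suppose that $\Delta=\Gamma(V^+)_{11}-\Gamma(V^+)_{22}\geq0$. The matrix $\tilde B=D^+\tilde b$ is close to $B$, so $\operatorname{tr}\tilde B<0$, $\det\tilde B>0$ and $\tilde B_{22}<0$. For $\mu>0$, the matrix
\[
J^+(\mu\tilde b)+\rho=\operatorname{diag}(-\Delta,0)+\mu\tilde B
\]
has negative trace and determinant $\mu^2\det\tilde B-\mu\Delta\tilde B_{22}>0$, as required. Finally, $S_E(V_E^+)>S_I(V_I^+)$ in the example. So $\Delta>0$ when $r_E=r_I>0$ is small, and this inequality is an open condition.
\end{proof}

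Our last hypothesis concerns the kernels.

\medskip
\noindent(\textbf{H3}) $W_\sigma$, $\sigma>0$, are continuous kernels with $M_0(\sigma)=b$. For each $k$, the matrix $M_k(\sigma)$ belongs to $\CC\smallsetminus\{0\}$, is real-analytic in $\sigma$, and tends to $b$ as $\sigma\to0$.

\begin{remark}\label{RemKernels}
Let $\CC$ be as in (\ref{Cone}).

\noindent(i) Hypothesis (H3) holds for $W_\sigma=b\,g_\sigma$, where $g_\sigma$ is the probability density proportional to $e^{-|x-y|^2/\sigma^2}$ or to $e^{-|x-y|/\sigma}$, and $|x-y|$ is the distance in $\R^{d+1}$. Indeed, the multipliers $\mu_k(\sigma)$ of $g_\sigma$ are analytic, are at most $1$, and tend to $1$ as $\sigma\to0$. For the Gaussian they are positive by fact (i), since it is a power series in $x\cdot y$ with positive coefficients. The exponential is a positive mixture of Gaussians.

\noindent(ii) One may also take $\mu_k(\sigma)=(1+\sigma^2k(k+d-1))^{-(d+1)/2}$. For $d=1$, this is the periodized exponential kernel of \cite{WC}. Here $\mu_k(c\sigma)/\mu_k(\sigma)$ lies between $1$ and $c^{-d-1}$. So the four kernels may have different widths $c_{AB}\sigma$, with the $c_{AB}$ close to $1$.
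\end{remark}

\subsection{A family of orbits in the attractor}

Assume (H1) and (H2). By compactness of $\CC$, we can fix numbers $0<\kappa_1<\kappa<2\lambda_0$ and $0<\beta<\beta_1<\rho<\beta_2<2\beta$ such that
\begin{equation}\label{Semigroups}
|e^{tJ^-(M)}|\leq Ce^{\kappa_1t},\qquad|e^{tJ^+(M)}|\leq Ce^{-\beta_1t},\qquad|e^{-tJ^+(M)}|\leq Ce^{\beta_2t}
\end{equation}
for $t\geq0$ and all $M$ in a complex neighborhood of $\CC$.

We have $\gamma(t)=u^-+e^{\lambda_0t}e_0+O(e^{2\lambda_0t})$ as $t\to-\infty$, where $e_0$ is an eigenvector of $J^-(b)$. Since $\lambda_0$ is simple, $(\lambda_0,e_0)$ extends to an eigenpair $(\lambda(M),e(M))$ of $J^-(M)$, holomorphic for $M$ in a ball $\mathcal B$ centered at $b$, and real for real $M$. We take $\mathcal B$ so small that $2\operatorname{Re}\lambda(M)>\kappa$ on it.

Call $\M$ \emph{admissible} if $M_0=b$, $M_1\in\mathcal B$, and $M_k\in\CC$ for all $k$. We do not require that $M_k\to0$. We consider (\ref{Model}) in $\W$ with $V=\M u+h$, always with $M_0=b$. By the Banach algebra property, its right-hand side is holomorphic in $(u,\M)$ when $u$ is near a real constant. For $u=u^\pm+y$, we write it as $\LL^\pm y+\NN^\pm(y)$. Here $\LL^\pm$ is the multiplier $(J^\pm(M_k))_k$, and $\NN^\pm$ vanishes to second order at $0$. The bounds (\ref{Semigroups}) also hold for $\LL^\pm$.

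\begin{lemma}\label{LemOrbits}
Let $\M^0$ be admissible. For $(\eps,\M)$ in a complex neighborhood of $(0,\M^0)$, there are a solution $u(t)=u(t;\eps,\M)\in\W$, defined for all $t\in\R$, and an element $z=z(\eps,\M)\in\W$, such that
\begin{align}
u(t)&=u^-+e^{\lambda_0t}e_0+\eps\,e^{\lambda(M_1)t}e(M_1)\,s+O(e^{\kappa t}),&&t\leq0,\label{Past}\\
u(t)&=u^++e^{t\LL^+}z+O(e^{-2\beta t}),&&t\geq0,\label{Future}
\end{align}
uniformly in $(\eps,\M)$. Both $u(t)$ and $z$ are holomorphic in $(\eps,\M)$, and real for real $(\eps,\M)$. The solution is determined by (\ref{Past}). For $\eps=0$ it is $\gamma$, and then $z$ is a constant $z_0\neq0$.
\end{lemma}

\begin{proof}
Let $y_0(t)$ be the sum of the two exponential terms in (\ref{Past}). It solves $\dot y_0=\LL^-y_0$, and $\|y_0(t)\|\leq Ce^{\omega t}$ for $t\leq0$, with some $\omega>\kappa/2$. A function $u=u^-+y_0+y_1$ with $y_1=O(e^{\kappa t})$ is a solution if and only if
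\[
y_1(t)=\int_{-\infty}^te^{(t-t')\LL^-}\NN^-\bigl(y_0(t')+y_1(t')\bigr)\,dt'.
\]
Consider the continuous functions on $(-\infty,-T]$ with $\sup e^{-\kappa t}\|y_1(t)\|\leq1$. For them, the right-hand side is $O(e^{2\omega t}+e^{2\kappa t})$. Its Lipschitz constant in this weighted norm is $O(e^{-\omega T}+e^{-\kappa T})$. So for large $T$ it is a contraction, and its fixed point is holomorphic in $(\eps,\M)$. The same argument on a ball of any radius gives uniqueness. In particular, $u=\gamma$ when $\eps=0$.

Choose $T'$ with $\gamma(T')$ very close to $u^+$. After shrinking the neighborhood, the solution extends holomorphically to $[-T,T']$, and $v=u-u^+$ is small at time $T'$. By (\ref{Semigroups}) and linearized stability, it extends to all later times, with $\|v(t)\|\leq Ce^{-\beta t}$. Hence
\[
\frac d{dt}\bigl(e^{-t\LL^+}v\bigr)=e^{-t\LL^+}\NN^+(v)=O\bigl(e^{(\beta_2-2\beta)t}\bigr).
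\]
So $e^{-t\LL^+}v(t)$ converges uniformly to a holomorphic limit $z$, and
\begin{equation}\label{Tail}
v(t)-e^{t\LL^+}z=-\int_t^\infty e^{(t-t')\LL^+}\NN^+(v(t'))\,dt'=O(e^{-2\beta t}).
\end{equation}

Finally, suppose that $\eps=0$ and $z_0=0$. Put $n(t)=\sup_{t'\geq t}e^{\beta t'}\|v(t')\|$. By (\ref{Tail}), $n(t)\leq Ce^{-\beta t}n(t)^2$. Since $n$ is bounded, $n(t)=0$ for large $t$. This is impossible, because $\gamma$ cannot reach an equilibrium in finite time.
\end{proof}

When $\M$ comes from a kernel and $\eps$ is real, these solutions are bounded on $\R$, so they lie in $\A$. The next lemma isolates the leading amplitude $c_k$ of the $k$-th harmonic.

\begin{lemma}\label{LemAmplitudes}
For admissible $\M$, there are vectors $c_k=c_k(M_1,\dots,M_k)\in\R^2$, $k\geq0$, with the following properties.

\noindent(i) Near each admissible $(M_1,\dots,M_k)$, the function $c_k$ is the restriction of a holomorphic function.

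\noindent(ii) For each $K\geq1$ and each admissible $\M^0$,
\begin{equation}\label{Expansion}
u(t;\eps,\M)-u^+=\sum_{k<K}\eps^ke^{tJ^+(M_k)}\bigl(a_kc_k+O(\eps)\bigr)P_k+O\bigl(\eps^K+e^{-2\beta t}\bigr)
\end{equation}
in $\W$, uniformly for $t\geq0$, small $\eps>0$, and admissible $\M$ near $\M^0$.

\noindent(iii) With $\Theta=J^+(b)/\lambda_0$,
\[
c_k(b,\dots,b)=\frac{\Theta(\Theta-1)\cdots(\Theta-k+1)}{k!}\,z_0\neq0.
\]
\end{lemma}

\begin{proof}
Expand $u=\gamma+\sum_{n\geq1}\eps^nu_n$ and $z=\sum_{n\geq0}\eps^nz_n$. By (\ref{Past}) and Cauchy's estimates, as $t\to-\infty$,
\begin{equation}\label{Boundary}
u_1=e^{\lambda(M_1)t}e(M_1)\,s+O(e^{\kappa t}),\qquad u_n=O(e^{\kappa t})\quad(n\geq2).
\end{equation}
Let $\Gamma(t)$ and $D(t)$ be the diagonal matrices in the definition of $J^\pm$, now evaluated along $\gamma$. Then
\[
\dot u_n=\bigl(-\Gamma(t)+D(t)\M\bigr)u_n+R_n.
\]
Each component of $R_n$ is a polynomial in the components of $u_j$ and $\M u_j$, $j<n$. Its coefficients depend only on $\gamma(t)$, and in each monomial the indices $j$ add up to $n$.

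For $M\in\CC$, the equation $\dot\varphi=(-\Gamma(t)+D(t)M)\varphi$ has no non-zero solution that is $O(e^{\kappa t})$ as $t\to-\infty$. This follows from (\ref{Semigroups}), since its matrix tends to $J^-(M)$ and $\kappa_1<\kappa$. By induction, $u_n$ is therefore a polynomial in $s$ of degree at most $n$: if this holds for the smaller indices, then $R_n$ has degree at most $n$, and the coefficient of $P_k$ in $u_n$ vanishes for $k>n$.

Let $\varphi_n$ be the coefficient of $s^n$ in $u_n$. The coefficient of $s^n$ in $\M u_n$ is $M_n\varphi_n$. Thus
\[
\dot\varphi_n=\bigl(-\Gamma(t)+D(t)M_n\bigr)\varphi_n+R_n^\sharp,
\]
where $R_n^\sharp$ is obtained from $R_n$ by replacing $u_j$ with $\varphi_j$ and $\M u_j$ with $M_j\varphi_j$. These equations and (\ref{Boundary}) determine $\varphi_n$ from $M_1,\dots,M_n$.

For $n\geq1$ we have $z_n=\lim_{t\to\infty}e^{-t\LL^+}u_n(t)$. So $z_n$ has degree at most $n$, and its coefficient of $s^n$ is
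\[
c_n:=\lim_{t\to\infty}e^{-tJ^+(M_n)}\varphi_n(t).
\]
This depends only on $M_1,\dots,M_n$. We put $c_0=z_0$. Now (i) follows from the holomorphy of $z$. Moreover,
\[
z=\sum_{k<K}\eps^k\bigl(a_kc_k+O(\eps)\bigr)P_k+O(\eps^K),
\]
and (ii) follows from (\ref{Future}), because $e^{t\LL^+}$ is bounded for $t\geq0$.

For (iii), take $M_k=b$ for all $k$. Then every point of the sphere evolves by the planar system. By the uniqueness in Lemma \ref{LemOrbits},
\[
u(t)=\gamma\bigl(t+\lambda_0^{-1}\log(1+\eps s)\bigr).
\]
Hence $z=(1+\eps s)^\Theta z_0$, and the formula is the binomial series. The eigenvalues of $\Theta$ are not real, so all the factors are invertible.
\end{proof}

\subsection{The attractor for the classical kernels}

\begin{theorem}\label{ThmSphere}
Assume (H1), (H2) and (H3). There is $\sigma_*>0$ such that, for all but countably many $\sigma\in(0,\sigma_*)$, the model on $\Sp^d$ with kernel $W_\sigma$ has the following properties.

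\noindent(i) If $d\geq1$, no map $F:L^2(\Sp^d,\R^2)\to\R^n$ that is Fr\'echet differentiable at $u^+$ is bi-Lipschitz on $\A$. In particular, there is no inertial manifold in $L^2$.

\noindent(ii) If $d\geq2$, then $\A$ has infinite Assouad dimension, both in $L^2$ and in $L^\infty$. In particular, it has no bi-Lipschitz embedding into any $\R^n$.

By Lemma \ref{LemExample} and Remark \ref{RemKernels}, this applies to Gaussian and exponential kernels for a non-empty open set of parameters.
\end{theorem}

\begin{proof}
\emph{Step 1: all the harmonics are excited.} Choose $\sigma_*$ so that $M_1(\sigma)\in\mathcal B$ for $\sigma<\sigma_*$. Write $J_k=J^+(M_k(\sigma))$ and $c_k=c_k(M_1(\sigma),\dots,M_k(\sigma))$. By Lemma \ref{LemAmplitudes}-(i), the function $\sigma\mapsto\det[c_k,J_kc_k]$ is real-analytic on $(0,\sigma_*)$. As $\sigma\to0$, it tends to $\det[c,J^+(b)c]$, where $c=c_k(b,\dots,b)$. This limit is not zero, since $c\neq0$ and $J^+(b)$ has no real eigenvector. So the function has at most countably many zeros. We fix $\sigma$ outside the union of these zero sets over all $k$.

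Let $-\rho_k$ be the largest real part of an eigenvalue of $J_k$. Then $\rho_k>\rho$ by (H2), and $\rho_k\to\rho$ because $M_k\to0$. The vectors $c_k$ and $J_kc_k$ form a basis, and $J_k$ commutes with $e^{tJ_k}$. Hence $|e^{tJ_k}|\leq C_k|e^{tJ_k}c_k|$. Consequently, for $t\geq0$, and after enlarging $C_k$,
\begin{equation}\label{TwoSided}
|e^{tJ_k}c_k|\geq C_k^{-1}e^{-\rho_kt},\qquad|e^{tJ_k}|\leq C_k(1+t)e^{-\rho_kt}.
\end{equation}

\emph{Step 2: the attractor approaches $u^+$ along pure harmonics.} For $\tau>0$, set
\[
\psi(\tau)=\min_{k\geq0}\,(k+\tau\rho_k).
\]
The affine functions in this minimum are distinct, so the minimizer $k(\tau)$ is unique for all but countably many $\tau$. As $\tau\to\infty$, we have $\psi(\tau)/\tau\to\rho$. Since $\rho<\rho_{k(\tau)}\leq\psi(\tau)/\tau$, it follows that $k(\tau)\to\infty$. Also, $\psi(\tau)<2\beta\tau$ for large $\tau$.

Fix such a large $\tau$, and put $k=k(\tau)$. Use (\ref{Expansion}) with $K>\psi(\tau)$ and $t=\tau\log(1/\eps)$, and let $\eps\to0$. By (\ref{TwoSided}), the vector $a_k\eps^ke^{tJ_k}c_k$ has norm at least a positive constant times $\eps^{\psi(\tau)}$. The terms with $j\neq k$ are $O((1+t)\eps^{j+\tau\rho_j})$. The error in the $k$-th term is $O((1+t)\eps^{\psi(\tau)+1})$, and the remainder is $O(\eps^K+\eps^{2\beta\tau})$. All of these are $o(\eps^{\psi(\tau)})$.

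Passing to a subsequence, we obtain the following statement for infinitely many $k$. There are a unit vector $w_k\in\R^2$, points $f_j\in\A$, and positive numbers $\delta_j\to0$ such that
\begin{equation}\label{Tangent}
\delta_j^{-1}(f_j-u^+)\longrightarrow w_kP_k(x\cdot\xi)\quad\text{uniformly on }\Sp^d.
\end{equation}
The attractor is invariant under rotations. So (\ref{Tangent}) holds for every pole $\xi$, with the same $w_k$ and $\delta_j$.

\emph{Step 3: proof of (i).} Suppose that $|F(f)-F(u^+)|\geq c\|f-u^+\|_2$ on $\A$, with $c>0$. By (\ref{Tangent}),
\[
|DF(u^+)(w_kP_k)|\geq c\,\|w_kP_k\|_2
\]
for infinitely many $k$. But the functions $w_kP_k$ are orthogonal, and $DF(u^+)$ is a bounded operator of finite rank. This is a contradiction.

\emph{Step 4: proof of (ii).} Given $N$, choose poles $\xi_1,\dots,\xi_N$, no two of them parallel. Put $F_i=w_kP_k(x\cdot\xi_i)$. For $i\neq j$, facts (i) and (iii) give
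\[
\|F_i-F_j\|_2^2=2\|P_k\|_2^2\bigl(1-P_k(\xi_i\cdot\xi_j)\bigr),\qquad1-P_k(\xi_i\cdot\xi_j)\leq\|F_i-F_j\|_\infty\leq2.
\]
By fact (iv), the $F_i$ form an $(N,3)$-cluster in both norms when $k$ is large. By (\ref{Tangent}), $\A$ also contains such a cluster.
\end{proof}

\section{Wilson-Cowan models on compact Abelian groups}

\subsection{Generic kernels on the circle}

On an Abelian group, the translates of one harmonic span at most a plane, so Step 4 above is not available. We replace it by making many harmonics dominant at the same time.

Take $d=1$ and identify $\Sp^1$ with $\R/2\pi\Z$. Fix parameters with $r_E=r_I=0$ that satisfy (H1) and (H2) with $\CC=\{\mu b:0\leq\mu\leq1\}$. They exist by Lemma \ref{LemExample}. Choose $\mu_*\in(0,1)$ such that $\mu b\in\mathcal B$ for $\mu\in(\mu_*,1]$. Let $\mathcal K$ be the set of the even, positive functions $g\in C^\infty(\Sp^1)$ with
\[
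\hat g(0)=1,\qquad\hat g(1)>\mu_*,\qquad\hat g(k)>0\ \text{ for all }k.
\]
This set contains the narrow Gaussians. It is a $G_\delta$ subset of $C^\infty(\Sp^1)$, and hence a Baire space. For $g\in\mathcal K$, the kernel $W=bg$ has the admissible multipliers $M_k=\hat g(k)b$.

We need Sidon's inequality \cite[Chapter V]{Katznelson}. Let $\Lambda$ be a finite set of positive integers in which each element is at least three times the previous one. If the spectrum of $f$ lies in $\Lambda\cup(-\Lambda)$, then $\sum_k|\hat f(k)|\leq C\|f\|_\infty$, with an absolute constant $C$. For $\R^2$-valued functions we apply it to each component.

\begin{theorem}\label{ThmCircle}
For the parameters fixed above, there is a residual set of $g\in\mathcal K$ for which the attractor of the model with kernel $bg$ has infinite Assouad dimension, both in $L^2$ and in $L^\infty$.
\end{theorem}

\begin{proof}
Here $\rho=1$ and $J^+(\mu b)=-1+\mu B$, where $B=D^+b$ has non-real eigenvalues with real part $-\nu<0$. In this proof we use a Euclidean norm on $\R^2$ for which $e^{\nu t}e^{tB}$ is an isometry. This changes distances by a fixed factor.

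Let $\mathcal O_N$ be the interior of the set of $g\in\mathcal K$ whose attractor contains an $(N,C_0)$-cluster for both norms. The absolute constant $C_0$ is chosen in Step 3. By Baire's theorem, it suffices to show that each $\mathcal O_N$ is dense. Fix $N\geq2$, $g\in\mathcal K$, and a neighborhood $\mathcal U$ of $g$ in $\mathcal K$.

\emph{Step 1: a kernel with collinear multipliers.} Choose a set $\Lambda$ of $n=N^2$ integers as in Sidon's inequality, with $\min\Lambda\geq2$ large, and put $K_0=\max\Lambda$. Consider the multipliers $M_k=\mu_kb$, where $\mu_0=1$, $\mu_k=\hat g(k)$ for $k>K_0$, and
\[
\mu_k=\alpha-\delta k\qquad\text{for }k\in\Lambda.
\]
The free variables are $\alpha$, $\delta$, and the $\mu_j$ with $1\leq j\leq K_0$, $j\notin\Lambda$. The conditions $\mu_k\in[0,1]$ and $\mu_1>\mu_*$ define a convex set of these variables with non-empty interior. On it, each $c_k$ with $k\in\Lambda$ is real-analytic. By Lemma \ref{LemAmplitudes}-(iii), it is non-zero at the point where $\alpha=1$, $\delta=0$ and all $\mu_j=1$. So these $c_k$ are all non-zero on a dense subset.

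We can therefore choose the $\mu_j$ as close as we like to $\hat g(j)$, and $\alpha,\delta>0$ as small as we like, so that $c_k\neq0$ for $k\in\Lambda$, and
\begin{equation}\label{Choice}
\delta K_0<\alpha<\delta(K_0+1),\qquad\alpha<\min_{j\leq K_0,\,j\notin\Lambda}\mu_j,\qquad1+\nu\alpha<2\beta.
\end{equation}
Call the resulting kernel $g^0$, and its amplitudes $c_k^0$. Since $\hat g$ decreases rapidly, $g^0\in\mathcal U$ if $\min\Lambda$ was chosen large enough. By (\ref{Choice}),
\begin{equation}\label{Above}
\mu_j+\delta j>\alpha\qquad\text{for every }j\geq0,\ j\notin\Lambda.
\end{equation}

\emph{Step 2: equalizing the amplitudes.} For large $t$, let $g^t$ be obtained from $g^0$ by replacing $\mu_k$, for $k\in\Lambda$, with
\[
\alpha-\delta k+\frac{\log|a_kc_k^0|}{\nu t}.
\]
Then $g^t\to g^0$ as $t\to\infty$, so $g^t\in\mathcal U$ for large $t$. Let $\M^t$ be the multipliers of $bg^t$, and put $\eps=e^{-\nu\delta t}$. We apply (\ref{Expansion}) with $K>K_0$ and $\nu\delta K>2\beta$.

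For $k\in\Lambda$, the coefficient of $P_k=\cos kx$ in the sum has norm $e^{-(1+\nu\alpha)t}(1+o(1))$. By (\ref{Above}) and (\ref{Choice}), the other terms and the remainder are $o(e^{-(1+\nu\alpha)t})$. Hence, along a sequence $t\to\infty$,
\begin{equation}\label{Limit}
e^{(1+\nu\alpha)t}\bigl(u(t;\eps,\M^t)-u^+\bigr)\longrightarrow F=\sum_{k\in\Lambda}w_k\cos kx,\qquad|w_k|=1,
\end{equation}
uniformly on the circle.

\emph{Step 3: the cluster.} For $y$ uniformly distributed on the circle, $\sum_{k\in\Lambda}\cos ky$ has mean $0$ and variance $n/2$. So it exceeds $n/2$ with probability at most $2/n$. Since $n=N^2$, a union bound gives points $y_1,\dots,y_N$ such that
\[
\sum_{k\in\Lambda}(1-\cos ky)\geq\frac n2\qquad\text{for }y=y_i-y_j,\ i\neq j.
\]
For these $y$, Parseval's identity and Sidon's inequality give
\[
\frac n2\leq\|T_yF-F\|_2^2\leq2n,\qquad2n\geq\|T_yF-F\|_\infty\geq\frac1C\sum_{k\in\Lambda}|e^{iky}-1|\geq\frac n{2C}.
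\]
So the translates $T_{y_i}F$ form an $(N,C_0)$-cluster for both norms, with an absolute constant $C_0$.

By (\ref{Limit}), the same is true of the translates of $u(t;\eps,\M^t)$ for some large $t$. These translates lie in the attractor for $g^t$. For fixed $t$ and $\eps$, the point $u(t;\eps,\M)$ is continuous in $\M$, and being a cluster is an open condition. Thus $g^t\in\mathcal O_N\cap\mathcal U$.
\end{proof}

\subsection{The classification of the groups}

\begin{theorem}\label{ThmGroups}
Let $\G$ be a compact metrizable Abelian group, and let $q=2$ or $q=\infty$. Consider the models on $\G$ that satisfy the assumptions of Section \ref{Sec2} and have locally constant inputs. The following assertions are equivalent.

\noindent(i) $\G$ is totally disconnected.

\noindent(ii) For every model, $\A$ is the attractor of the finite network (\ref{Network}) for some open subgroup $H$.

\noindent(iii) Every model has an inertial manifold in $L^q$.

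\noindent(iv) For every model, $\A$, with the metric of $L^q$, has a bi-Lipschitz embedding into some $\R^n$.

If they fail, then some model with logistic firing rates, constant inputs, $r_E=r_I=0$, and positive even kernels $w_{AB}$ has an attractor of infinite Assouad dimension.
\end{theorem}

\begin{proof}
By Theorem \ref{ThmFinite}, (i) implies (ii) and (iii). Each of these implies (iv).

Suppose that $\G$ is not totally disconnected. By Pontryagin duality, it has a character $\chi$ of infinite order. The image of $\chi$ is an infinite closed subgroup of the circle, so $\chi$ is onto and carries Haar measure to Haar measure. Take a model on the circle given by Theorem \ref{ThmCircle}, and consider the model on $\G$ with the same parameters and kernel $W\circ\chi$. Since
\[
(W\circ\chi)\ast(u\circ\chi)=(W\ast u)\circ\chi,
\]
the map $u\mapsto u\circ\chi$ sends bounded solutions to bounded solutions. It is also an isometry in $L^q$. So the attractor on $\G$ contains an isometric copy of the attractor on the circle. It has infinite Assouad dimension, and (iv) fails.
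\end{proof}

\section{Final Discussion}

The small-world argument of \cite{ZZ} asks for a compact group, but it does not distinguish $\Z_p$ from the circle. Theorem \ref{ThmGroups} does. Among compact metrizable Abelian groups, the hierarchical ones are exactly those on which a finite connection matrix always captures the whole long-time dynamics under locally constant inputs. Theorem \ref{ThmSphere} shows that, on a connected cortex, the failure needs no special design. It occurs with the usual sigmoids and kernels, because of the way the field relaxes to a state dominated by inhibition.

These results have limits. They concern exact and bi-Lipschitz reductions, and the clusters that we find are very small. They do not prevent approximation to a fixed accuracy, nor embeddings with a H\"older inverse. In fact, for logistic firing rates, the derivative of the time-one map is a strict contraction plus a compact operator, so $\A$ has finite box-counting dimension by a theorem of Ma\~n\'e \cite{Mane}. We do not know whether the countable set of exceptional widths in Theorem \ref{ThmSphere} is empty. On the circle with the exponential kernel itself, we have excluded inertial manifolds, but we have not decided whether the Assouad dimension is infinite.

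\end{document}
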